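# On the Best Convergence Rate of Ordinal Comparisons of Stationary Sequences With Given Marginals

Claude

*Autonomous unpublished manuscript*

***Abstract*—For i.i.d. samples, Fu and Jin showed that exponential convergence of a sample mean requires a finite moment generating function. This note determines what replaces that condition when designs are compared by sample means and their outputs form an arbitrary stationary sequence with given nonnegative, integrable marginals. Exponential convergence forces a finite moment generating function on one explicit random variable $R$, which measures the tail of the best design against the tails of its competitors. If the competitors are unbounded and their mean excess functions grow at most linearly, this condition is also sufficient for some stationary sequence to converge exponentially. If the growth is sublinear, as for lognormal, Weibull, and gamma distributions, the supremum of the attainable exponents is exactly $\sup\{\lambda: E[\exp(\lambda R)]<\infty\}$. Exponential convergence can thus occur when no design has a finite moment generating function. However, no form of dependence produces it for two lognormal designs if the better one has the larger log-variance.**

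***Index Terms*—Dependent sampling, heavy tails, large deviations, ordinal optimization.**

## I. Introduction

Ordinal optimization [8] rests on the observation that simulation reveals the order of several means much sooner than it reveals their values. The probability of selecting a wrong design often decreases exponentially in the sample size. Simulation outputs are frequently dependent, both over time and across designs. It is therefore natural to ask which obstacles to an exponential rate come from the output distributions themselves, and which come from assuming independence.

Our setting is the following. There are $m$ designs with nonnegative outputs $X_1,\ldots,X_m$, whose means satisfy

$$0<\mu_1<\mu_i<\infty,\qquad i=2,\ldots,m.$$

We call designs $2,\ldots,m$ the competitors. A *scheme* specifies, for each $n$, a joint distribution of samples $\{X_{i,j}: i\le m,\ j\le n\}$ in which each $X_{i,j}$ is distributed as $X_i$. The scheme is *stationary* if the samples for all $n$ come from a single stationary sequence of vectors $(X_{1,j},\ldots,X_{m,j})$, $j\in\mathbb Z$. Let $I_n$ be the set of designs with the smallest sample mean, and define

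$$e_n=P(I_n\ne\{1\}),\qquad \alpha=\liminf_{n\to\infty}\left(-\frac1n\log e_n\right).$$

Exponential convergence means $\alpha>0$.

Sufficient conditions for exponential convergence were given in [3], [4], and [13]. Fu and Jin [6, Lemma 2.1] proved a converse: for i.i.d. samples, an exponential bound on the upper tail of the sample mean implies a finite moment generating function to the right of zero. They then restored the exponential rate by truncation, which changes the marginals. Later results on heavy-tailed selection, including the asymptotics of [2] and the impossibility theorems of [7] and [9], also assume independent samples.

Sums with given marginals and arbitrary dependence have been studied in risk aggregation. The inequalities of [5] and the convolution bounds of [1] treat one sample size at a time, and [10] proves asymptotic sharpness of a universal bound at fixed probability levels. Closest to our construction is [12], which builds a sequence whose centered partial sums are all dominated by one random variable. That variable also dominates the first centered summand, so the bound gives no exponential rate for heavy tails. To our knowledge, no converse valid for all stationary schemes, with a matching construction, has been given.

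The answer is expressed through one random variable. For $0<u<1$, let $q_i(u)=\inf\{x\ge0:P(X_i>x)\le u\}$. We call $u$ the *rank* of the value $q_i(u)$. Put

$$A_i(p)=\int_0^{p\wedge1}q_i(u)\,du.$$

For $0<p<1$, define

$$\rho(p)=\min\{v: A_i(v)\ge A_1(p)\ \text{ for all } i\ge2\},\qquad r(p)=\frac{\rho(p)}{p}. \tag{1}$$

Thus, the top fraction $p\,r(p)$ of each competitor contributes at least as much to its mean as the top fraction $p$ of design 1 does. With $U$ uniform on $(0,1)$, let

$$R=r(U),\qquad \lambda^*=\sup\{\lambda\ge0:E[\exp(\lambda R)]<\infty\}. \tag{2}$$

We first prove a lower bound on the error probabilities of every stationary scheme. It implies $\alpha\le\lambda^*$ with no further assumption (Lemma 2.1 and Theorem 2.1). Next, for unbounded competitors whose mean excess grows at most linearly, we construct a regenerative sequence with $e_n\le nP(R>n/c)$ for a constant $c$ and all large $n$ (Theorem 2.2). For such competitors, $\lambda^*>0$ is necessary and sufficient for exponential convergence to be attainable, even if nonstationary schemes are allowed. When the mean excess grows sublinearly, $\lambda^*$ is the exact supremum of the exponents (Theorem 2.3). Finally, we show that neither growth condition can be dropped (Theorem 2.4), and compute the best rates for Weibull, lognormal, and Pareto designs.

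## II. Main Results

We begin with some elementary facts. Each $A_i$ is continuous, nondecreasing, and concave, and for every event $H$

$$E[X_i\mathbf 1(H)]\le A_i(P(H)). \tag{3}$$

After enlarging the probability space if necessary, equality holds for some event of any prescribed probability. The function $A=\min_{i\ge2}A_i$ is also continuous and concave, with $A(0)=0$ and $A(1)>\mu_1$. Hence $0<\rho(p)<1$ and $A(\rho(p))=A_1(p)$. Moreover, $\rho$ is nondecreasing and tends to $0$ as $p\to0$. Since $v/A(v)$ is nondecreasing,

$$\rho(p)/A_1(p)\ \text{ is nondecreasing in } p. \tag{4}$$

*Lemma 2.1:* Let $i\ge2$ and $p\in(0,1)$, and let $n\ge1$ and $h\ge0$ be integers. Every stationary scheme satisfies

$$A_1(p)\le A_i\left(np+2\sum_{k=0}^{h-1}e_{2^kn}\right)+A_1\left(e_{2^hn}\right). \tag{5}$$

For $h=0$, the inequality holds for every scheme.

*Remark:* The case $h=0$ is a fixed-sample inequality of the kind found in [1] and [5]. The extension to $h>0$ uses a dyadic stopping argument of Calderón–Zygmund type.

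*Proof:* Let $N=2^hn$. For $k=0,\ldots,h$, divide $\{1,\ldots,N\}$ into consecutive blocks of length $2^kn$, called blocks of level $k$. Call an interval $J$ *good* if

$$\sum_{j\in J}X_{1,j}<\sum_{j\in J}X_{i,j}$$

and *bad* otherwise. By stationarity, a block of level $k$ is bad with probability at most $e_{2^kn}$. When $h=0$ there is only one block, and stationarity is not needed.

For each $j$, choose an event $H_j$ with $P(H_j)=p$ and $E[X_{1,j}\mathbf 1(H_j)]=A_1(p)$. Call $j$ *marked* if $H_j$ occurs.

Let $G$ be the event that $\{1,\ldots,N\}$ is good. On $G$, start from this block, and repeatedly split any block of positive level whose two halves are both good. This partitions $\{1,\ldots,N\}$ into good blocks, each of which either has level $0$ or has a bad half. Let $B$ be the union of the blocks of this partition that contain a marked time. Off $G$, let $B$ be empty.

The blocks of level $0$ in $B$ have total length at most $n$ times the number of marked times. The other blocks in $B$ have total length at most twice the total length of the bad blocks of levels $0,\ldots,h-1$. Therefore

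$$\frac{E|B|}{N}\le np+2\sum_{k=0}^{h-1}e_{2^kn}. \tag{6}$$

On $G$, the set $B$ is a disjoint union of good blocks and contains every marked time. Since the outputs are nonnegative,

$$\sum_{j=1}^NX_{1,j}\mathbf 1(H_j\cap G)\le\sum_{j\in B}X_{1,j}\le\sum_{j\in B}X_{i,j}.$$

Take expectations and divide by $N$. By (3), the left side is at least $A_1(p)-A_1(e_N)$. By (3) and concavity, the right side is at most

$$\frac1N\sum_{j=1}^NA_i(P(j\in B))\le A_i\left(\frac{E|B|}{N}\right).$$

Together with (6), this proves (5). ■

Letting $h$ tend to infinity removes the last term of (5) and gives the lower bound.

*Theorem 2.1:* Every stationary scheme satisfies

$$\sum_{k=0}^\infty e_{2^kn}\ \ge\ \frac{x-n}{2}\,P(R>x),\qquad \forall\, n\ge1,\ x>n. \tag{7}$$

In particular, $\alpha\le\lambda^*$.

*Proof:* Let $S$ be the left side of (7), which we may assume is finite. Then $e_{2^hn}\to0$ as $h\to\infty$, so (5) gives $A_1(p)\le A_i(np+2S)$ for every $i\ge2$. By (1),

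$$p\,r(p)\le np+2S.$$

Thus every $p$ with $r(p)>x$ is at most $2S/(x-n)$, which proves (7).

If $0<a<\alpha$, then $S\le2\exp(-an)$ for all large $n$. Taking $x=n+1$ in (7) gives $P(R>n+1)\le4\exp(-an)$. Hence $\lambda^*\ge a$. ■

For the opposite direction, we assume that

$$X_2,\ldots,X_m\ \text{are unbounded and}\quad K=\max_{i\ge2}\,\limsup_{x\to\infty}\frac{E[X_i\mid X_i>x]}{x}<\infty. \tag{8}$$

Lognormal, Weibull, and gamma distributions have $K=1$, and a Pareto distribution of index $a>1$ has $K=a/(a-1)$. No condition is placed on $X_1$.

Little is lost by excluding bounded competitors. If $X_i\le M$ for some $i\ge2$, then $e_n\ge P(X_1\ge nM)$ under every scheme. A finite moment generating function for $X_1$ is then necessary, and the Chernoff bound shows that it is sufficient under independent sampling.

We use (8) in the following form. Since $A_i(v)/v\le E[X_i\mid X_i>q_i(v)]$, for each $K'>K$ there is a $v_0\in(0,1)$ such that

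$$A_i(v)\le K'v\,q_i(v),\qquad 0<v\le v_0,\ i\ge2. \tag{9}$$

Integrating the resulting bound on the derivative of $\log A_i$ gives

$$A_i(zv)\ge z^{1/K'}A_i(v),\qquad z\ge1,\ zv\le v_0,\ i\ge2. \tag{10}$$

Define $\kappa=(2K)^K/2$, so that $\kappa=1$ when $K=1$.

*Theorem 2.2:* Suppose (8) holds, and let $c>\kappa$. Then there is a stationary scheme such that, for all sufficiently large $n$,

$$e_n\le n\,P(R>n/c). \tag{11}$$

The scheme is an aperiodic regenerative sequence. If $\lambda^*>0$, its cycle length has a finite moment generating function near zero.

*Remark:* With $x=2n$, the right side of (7) is $(n/2)P(R>2n)$, which has the same form as (11). The construction surrounds each large output of design 1 by a run of moderately large outputs of the competitors. The run extends in both directions, because the sampling window may begin or end at the large output. Balancing values by equal areas under quantile functions is also the device used in [12].

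*Proof:* We choose the cycle lengths, define the sequence, and then bound its error probability.

i) *Cycle lengths.* Fix $c_0\in(\kappa,c)$. Choose $K'>K$ close to $K$, and a large integer $\ell$, so that with $t=2+3/\ell$

$$\gamma=\frac{(tc_0)^{1/K'}}{tK'}>1.$$

This is possible because $2c_0>(2K)^K$. Let $\theta(u)=uq_1(u)/A_1(u)$, which lies in $[0,1]$, and define

$$L(u)=\lceil c_0\theta(u)r(u)\rceil+\ell,\qquad w(u)=c_0r(u)+\ell,\qquad \phi(u)=\int_0^u(2L(v)+1)\,dv.$$

Then

$$\theta(u)w(u)\le L(u)\le w(u)+1. \tag{12}$$

By (4),

$$\int_0^u\theta(v)r(v)\,dv=\int_0^uq_1(v)\frac{\rho(v)}{A_1(v)}\,dv\le\rho(u).$$

Consequently,

$$\phi(u)\le2c_0\rho(u)+(2\ell+3)u\le t\,u\,w(u).$$

The last quantity equals $t(c_0\rho(u)+\ell u)$. It is at least $tc_0\rho(u)$ and tends to $0$ as $u\to0$. For small $u$ and $i\ge2$, (9) and (10) therefore give

$$q_i(\phi(u))\ge\frac{A_i(tuw(u))}{K'tuw(u)}\ge\frac{(tc_0)^{1/K'}A_i(\rho(u))}{K'tuw(u)}\ge\frac{\gamma A_1(u)}{uw(u)}.$$

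By (12), it follows that $L(u)q_i(\phi(u))\ge\gamma q_1(u)$.

Put $b=q_1(1/2)$. The competitors are unbounded, so $q_i(\phi(u))\to\infty$ as $u\to0$. Since $\gamma>1$, we can choose $u_0>0$ so small that

$$L(u)\big(q_i(\phi(u))-b-1\big)\ge q_1(u),\qquad 0<u<u_0,\ i\ge2. \tag{13}$$

Decreasing $u_0$ if necessary, we may also assume that $s=\phi(u_0)$ satisfies $s\le1/2$ and $A_i(s)<\mu_i-\mu_1$ for all $i\ge2$. Note that $s>u_0$.

ii) *The sequence.* We specify outputs by their ranks. At each time, all competitors have the same rank. There are two kinds of cycles.

- A *tail cycle* with parameter $u\in(0,u_0)$ has length $2L(u)+1$. The competitors have rank $\phi(u)$ throughout. Design 1 has rank $u$ at the center, and independent ranks uniform on $(1-s+u_0,1)$ at the other positions. Its outputs at those other positions are at most $b$.
- A *body cycle* has a fixed length $k$. Draw $V$ uniformly on $(0,1)$, and put $z_j=(1-s)(j-1+V)/k$. At position $j$, design 1 has rank $u_0+z_j$, and the competitors have rank $s+z_j$.

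The quantile functions are bounded and monotone on the ranges used in body cycles. Hence, as $k\to\infty$, the average of $X_{1,j}-X_{i,j}$ over a body cycle converges, uniformly in $V$, to

$$\frac1{1-s}\left(\int_{u_0}^{1-s+u_0}q_1(v)\,dv-\int_s^1q_i(v)\,dv\right)\le\frac{\mu_1-\mu_i+A_i(s)}{1-s}<0.$$

Fix $k$, a power of two, and $\delta\in(0,1]$ such that this average is at most $-\delta$ for all $V$ and all $i\ge2$.

Let $\nu$ be the finite measure on cycles that gives weight $du$ to tail cycles with parameter $u$ and total weight $(1-s)/k$ to body cycles. The integral of the cycle length with respect to $\nu$ is $s+(1-s)=1$. Concatenate independent cycles with law proportional to $\nu$. Take the stationary version, in which the cycle covering time $0$ is length-biased and uniformly positioned (see [11]). At each time, the current cycle and the position within it then have joint law $\nu$ times counting measure.

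We check the marginals. For design 1, the centers of tail cycles, their other positions, and the body cycles contribute Lebesgue measure on the rank intervals $(0,u_0)$, $(1-s+u_0,1)$, and $(u_0,1-s+u_0)$, respectively. For the competitors, $\phi$ maps $(2L(u)+1)\,du$ to Lebesgue measure on $(0,s)$, and the body cycles contribute Lebesgue measure on $(s,1)$. All ranks are therefore uniform on $(0,1)$, as required.

The sequence is aperiodic because tail cycles have odd length and $k$ is a power of two. The assertion about the cycle length follows from (12).

iii) *The error probability.* Suppose that $\{1,\ldots,n\}$ contains no center of a tail cycle with $L(u)>n$. Fix $i\ge2$. Let $J$ be the intersection of $\{1,\ldots,n\}$ with a tail cycle of parameter $u$, and write $y=q_i(\phi(u))$. By (13), $y\ge b+1$.

If $J$ misses the center, the sum of $X_{1,j}-X_{i,j}$ over $J$ is at most $-|J|$. If $J$ contains the center, then $|J|\ge\min(n,L(u)+1)\ge L(u)$, and (13) gives

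$$\sum_{j\in J}(X_{1,j}-X_{i,j})\le q_1(u)-|J|(y-b)\le-|J|.$$

Each complete body cycle contributes at most $-\delta k$. At most two body cycles are incomplete, and each of their positions contributes at most $q_1(u_0)$. Thus

$$\sum_{j=1}^n(X_{1,j}-X_{i,j})\le2kq_1(u_0)-\delta(n-2k).$$

This is negative for all $n$ beyond a deterministic threshold, so the selection is correct.

For such $n$, a union bound over the $n$ times gives $e_n\le nP(U<u_0,\ L(U)>n)$. By (12), $L(u)>n$ implies $r(u)>(n-\ell-1)/c_0$, which exceeds $n/c$ for large $n$. This proves (11). ■

We can now state the necessary and sufficient condition. It also covers schemes that are redesigned for each $n$, such as stratified sampling with the strata in random order. Let $\alpha_{\rm st}$ be the supremum of $\alpha$ over stationary schemes, and $\alpha_{\rm all}$ the supremum over all schemes.

*Theorem 2.3:* Suppose (8) holds. Then

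$$\lambda^*/\kappa\le\alpha_{\rm st}\le\alpha_{\rm all}\le\lambda^*. \tag{14}$$

Hence exponential convergence is attainable, with or without stationarity, if and only if $E[\exp(\lambda R)]<\infty$ for some $\lambda>0$. If $K=1$, then

$$\alpha_{\rm st}=\alpha_{\rm all}=\lambda^*.$$

*Proof:* By (11) and Markov's inequality, $\alpha_{\rm st}\ge\lambda/c$ whenever $0<\lambda<\lambda^*$ and $c>\kappa$. This gives the first inequality in (14), and the second is immediate.

For the third, consider any scheme with $\alpha>0$, and fix $0<a'<a<\alpha$, $K'>K$, and $i\ge2$. For large $k$ we have $e_k\le\exp(-ak)$. Lemma 2.1 with $h=0$ then gives

$$A_1(p)-A_1(\exp(-ak))\le A_i(kp),\qquad \forall\,p\in(0,1). \tag{15}$$

Let $p$ be small, and set $n=\lceil\log(1/p)/a'\rceil$. Use (15) once with $k=n$. Use it again for each $k>n$, with $\exp(-a(k-1))$ in place of $p$. The left sides telescope, so

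$$A_1(p)\le A_i(np)+\sum_{k>n}A_i\big(k\exp(-a(k-1))\big).$$

Put $\beta_k=k\exp(-(a-a')(k-1))$. For $k>n$, we have $k\exp(-a(k-1))\le\beta_k\,np$. As $p\to0$, both $np$ and $\eta_n=\sum_{k>n}\beta_k^{1/K'}$ tend to zero. Two applications of (10) now yield

$$A_1(p)\le(1+\eta_n)A_i(np)\le A_i\left((1+\eta_n)^{K'}np\right).$$

Since this holds for every $i\ge2$, we obtain $r(p)\le(1+o(1))\log(1/p)/a'$ as $p\to0$. Also, $r(p)<1/p$ for all $p$. Hence $\lambda^*\ge a'$, and letting $a'$ increase to $\alpha$ completes the proof. ■

The last result shows that the criterion can fail when $K=\infty$, and that the equality $\alpha_{\rm st}=\lambda^*$ can fail when $K>1$.

*Theorem 2.4:* Let $m=2$.

i) There are marginals with $X_2$ unbounded and $K=\infty$ such that $R\le1$, but $\alpha=0$ for every scheme.

ii) There are marginals satisfying (8) with $K=2$ such that $\lambda^*\ge1$, but $\alpha_{\rm st}\le1/2$.

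*Proof:*

i) Let $y_0=1$, and for $k\ge1$ put

$$n_k=2^k,\qquad y_k=8n_k^2y_{k-1},\qquad p_k=y_k^{-2}.$$

Let $X_2=y_k$ with probability $p_k$, and let $X_1=y_k/(4n_k)$ with probability $2n_kp_k$. Each variable is zero otherwise. Then $\mu_1=\mu_2/2<\infty$, and $K=\infty$ because $y_k/y_{k-1}\to\infty$. For $z\ge0$,

$$E[(X_1-z)^+]=\sum_kp_k\left(\frac{y_k}2-2n_kz\right)^+\le E[(X_2-z)^+].$$

Since $A_i(p)=\min_{z\ge0}\{pz+E[(X_i-z)^+]\}$ for $0<p<1$, we have $A_1\le A_2$, so $R\le1$.

Take $n=n_k$. The selection is wrong if $X_{1,1}=y_k/(4n_k)=2n_ky_{k-1}$ while all $n_k$ samples of design 2 are at most $y_{k-1}$. Because $P(X_2\ge y_k)\le3p_k/2$, every scheme satisfies

$$e_{n_k}\ge2n_kp_k-\tfrac32n_kp_k=\tfrac12n_kp_k.$$

Finally, $\log(1/p_k)=O(k^2)=o(n_k)$, so $\alpha=0$.

ii) Let $q_2(u)=1/(2\sqrt u)$, so that $A_2(v)=\sqrt v$ for $v\le1$, $\mu_2=1$, and $K=2$. For $k\ge1$, let $X_1$ equal $x_k=(\ell_k/p_k)^{1/2}$ with probability $p_k=\exp(-\ell_k)$, where $\ell_k=4^k$. Let $X_1=0$ otherwise. Then $\mu_1=\sum_k(\ell_kp_k)^{1/2}<1$.

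The function $A_1$ is linear between consecutive points $P(X_1\ge x_k)$. At those points it is asymptotic to the concave function $(p\log(1/p))^{1/2}$. Hence

$$r(p)=A_1(p)^2/p\le(1+o(1))\log(1/p)$$

as $p\to0$, and $\lambda^*\ge1$.

Consider a stationary scheme with $\alpha>a>0$. Put $n=\lceil\ell_k/a\rceil$ and $N=n^2$. All asymptotics below are as $k\to\infty$. Since $\alpha>a$,

$$n^2\sup_{l>n}e_l=o(p_k). \tag{16}$$

Mark the times $j\in\{1,\ldots,N\}$ at which $X_{1,j}=x_k$. Let $t_1$ be the first marked time, and $t_{l+1}$ the first marked time at or after $t_l+n$. Let $D$ be the number of times selected in this way, and put $d=E[D]/N>0$.

Form the integer intervals $[t_l-n,t_l]$ and $[t_l,t_l+n]$. Whenever $[t_l,t_l+n]$ meets $[t_{l+1}-n,t_{l+1}]$, replace the two by their union $[t_l,t_{l+1}]$. The resulting intervals have between $n+1$ and $2n+1$ points each. They cover every marked time, cover each $t_l$ exactly twice, and cover no other time twice. Their union $B$ lies in $[1-n,N+n]$ and satisfies $|B|\le(2n+1)D$.

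Let $Z$ count the bad subintervals of $[1-n,N+n]$ having between $n+1$ and $2n+1$ points, with "bad" defined as in the proof of Lemma 2.1. By (16), $(2n+1)E[Z]=o(Np_k)$. Summing the defining inequality over the good intervals of our family gives

$$x_k\big(\#\{\text{marked times}\}+D-(2n+1)Z\big)\le\sum_{j\in B}X_{2,j}+\sum_{l=1}^DX_{2,t_l}.$$

Take expectations, divide by $N$, and apply (3) and concavity to each sum on the right. This yields

$$x_k\big((1-o(1))p_k+d\big)\le\sqrt{(1+2/n)(2n+1)d}+\sqrt d.$$

By the arithmetic–geometric mean inequality, the left side is at least $(2-o(1))\sqrt{\ell_kd}$. Dividing by $\sqrt d$ gives $n\ge(2-o(1))\ell_k$. Hence $a\le1/2$. ■

We close by evaluating the bounds for three families, with $m=2$ and $\mu_1<\mu_2$. In the first two, $A_i(p)\sim pq_i(p)$ as $p\to0$ for both designs, and the asymptotics of $r$ follow by substitution in (1). For each rate below, the sum over $n,2n,4n,\ldots$ has the same order as its first term, so (7) applies directly.

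*Weibull designs.* Let $X_i$ be distributed as $s_iW^{a_i}$, where $W$ is standard exponential, $s_i>0$, and $a_1>a_2>0$. Then

$$r(p)\sim(s_1/s_2)(\log(1/p))^{a_1-a_2}.$$

By Theorem 2.3, exponential convergence is attainable if and only if $a_1\le a_2+1$, whereas $X_1$ has a finite moment generating function only if $a_1\le1$. When $a_1=a_2+1$, the supremum of the exponents is $s_2/s_1$. For example, neither $W^3$ nor $4W^2$ has a finite moment generating function, yet stationary schemes order their means at every exponent below $4$, and no scheme exceeds $4$.

*Lognormal designs.* Let $\log X_i$ be normal with variance $\sigma_i^2>0$. If $\sigma_1\le\sigma_2$, then $R$ is bounded, and Theorem 2.2 gives a scheme with $e_n=0$ for all large $n$. If $\sigma_1>\sigma_2$, then

$$\log r(p)\sim(\sigma_1-\sigma_2)\sqrt{2\log(1/p)}.$$

Thus $\lambda^*=0$, and no scheme converges exponentially. By (7) and (11),

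$$\max_{\text{stationary schemes}}\ \liminf_{n\to\infty}\frac{-\log e_n}{(\log n)^2}=\frac1{2(\sigma_1-\sigma_2)^2}.$$

*Pareto designs.* Let $q_i(u)=s_iu^{-1/a_i}$, where $1<a_1<a_2$. Then $A_i(p)=\mu_ip^{1-1/a_i}$. For large $x$, $P(R>x)$ is a constant multiple of $x^{-1-\tau}$, where

$$\tau=(a_1-1)\frac{a_2}{a_2-a_1}.$$

Some stationary scheme has $e_n=O(n^{-\tau})$, and none has $e_n=o(n^{-\tau})$. Independent sampling gives the smaller power $a_1-1$ (cf. [2]). The fixed-sample case $h=0$ of (5) gives a lower bound of order only $n^{-1-\tau}$, so the use of stationarity gains a full factor of $n$.

The gain in these examples requires dependence across designs. If design 1 is simulated independently of design $i$, then Markov's inequality gives $e_n\ge P(X_1\ge2n\mu_i)/2$, whatever the dependence over time, and the condition of Fu and Jin is again necessary. The sequence of Theorem 2.2 is built from the marginals, including the identity of the best design. It therefore shows the limit of what dependence can do, and is not a selection procedure.

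The lower bounds, on the other hand, apply directly to simulation practice. When (8) holds and $\lambda^*=0$, no combination of common random numbers, antithetic variates, and stratification that preserves the marginals can make the comparison of sample means converge exponentially. One must change the marginals or the selection rule, as truncation does. We have not determined the exact value of $\alpha_{\rm st}$ for $1<K<\infty$, nor a necessary and sufficient condition for $K=\infty$.
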